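\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\loss}{\mathcal{L}_N}
\newcommand{\regu}{\mathcal{P}_\lambda}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nN}[1]{\|#1\|_{*}}
\newcommand{\nO}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{One local minimizer or exponentially many: on the side constraint in nonconvex errors-in-variables matrix regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

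\begin{document}
\maketitle

\begin{abstract}
Guarantees for nonconvex regularized errors-in-variables matrix regression rely on a nuclear norm side constraint. We study when it can be removed. Let $\mu$ be the concavity of the regularizer and $\sigma_w$ the size of the measurement error. Consider a $d_1\times d_2$ parameter of rank $r$, well-conditioned Gaussian covariates with additive noise or missing entries, and a sample size $r(d_1+d_2)\ll N\ll d_1d_2$. Let the regularization parameter $\lambda$ be a large constant times $\sqrt{(d_1+d_2)/N}$ times the standard deviation of the response. If $\mu\le c\sigma_w$, then with high probability the unconstrained objective, although unbounded below, has exactly one local minimizer, and its error is $O(\lambda\sqrt r)$. This condition is sharp up to a constant. For square matrices, isotropic covariates and small fixed isotropic additive noise, SCAD and MCP with $256\sigma_w\le\mu\le1$ have at least $e^{N/40}$ spurious local minimizers with probability tending to one. In the same model, for $\mu\le c/\log^2(1/\sigma_w)$, we also find the order of the largest constraint radius for which every stationary point is accurate.
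\end{abstract}

\section{Introduction}\label{sec-intro}

The problem studied here is to recover a matrix $\Theta^*\in\R^{d_1\times d_2}$ of rank $r\ge1$ from $N$ linear measurements whose covariates are noisy or partly missing. The usual correction for such errors \cite{LW12} gives a quadratic loss $\loss$ with an indefinite Hessian. Adding a spectral regularizer $\regu$, such as the nuclear norm, SCAD \cite{FL} or MCP \cite{Zhang}, leaves the objective unbounded below when $N<d_1d_2$. One therefore solves
\begin{equation}\label{eq-esti}
\min_{\Theta}\ \Psi(\Theta):=\loss(\Theta)+\regu(\Theta)\qquad\text{s.t.}\qquad\nN{\Theta}\le\omega .
\end{equation}

Loh and Wainwright \cite{LW12,LW15} introduced this scheme for sparse vectors and showed that all its stationary points are accurate. Gui, Han and Gu \cite{GHG} studied global solutions with nonconvex spectral regularizers and a convex loss. Li and Wu \cite{LiWu0,LiWu} considered all stationary points of \eqref{eq-esti}. With $\tilde d=\max\{d_1,d_2\}$, the analysis in \cite{LiWu} requires
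\[
\nN{\Theta^*}\le\omega\lesssim\frac{\lambda N}{\tilde d\log\tilde d},
\]
and it requires the concavity $\mu$ of the regularizer to be smaller than the restricted curvature of the loss. So the radius has to be matched to the unknown parameter. We ask how far such a guarantee can be extended: how large may $\omega$ be, and what remains true when $\omega=\infty$?

Earlier work avoids the constraint by changing the estimator, through a positive semidefinite projection of the Hessian \cite{DZ} or a conic program \cite{BRT}. For clean covariates, uniqueness is known among sufficiently sparse local solutions \cite{ZZ}. For the factorized matrix Lasso, McRae and Zhang \cite{MZ} give sharp landscape guarantees, with counterexamples built from specially designed operators. We know of no result that describes all local minimizers of the unconstrained corrected objective, or that constructs spurious ones for it under a Gaussian design.

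Our contributions are as follows. Let $\sigma_w^2$ be the noise variance of a covariate entry, or the probability that the entry is missing. Let $\sigma_y$ be the scale of the response, and put
\begin{equation}\label{eq-omega}
\Lambda=\lambda\sqrt{N/\tilde d},\qquad \omega_*=\frac{\lambda N}{(\mu+\sigma_w^2)\,\tilde d}.
\end{equation}
For this summary take well-conditioned Gaussian covariates, $r\tilde d\ll N\ll d_1d_2$, and $\Lambda$ equal to a large constant times $\sigma_y$. The statements hold with high probability.
\begin{enumerate}[(a)]
\item If $\mu\le c\sigma_w$, then $\Psi$ has exactly one local minimizer on $\R^{d_1\times d_2}$, and its error is $O(\lambda\sqrt r)$. One observable inequality distinguishes it from all other stationary points. This covers the nuclear norm, for which $\mu=0$. See Theorem \ref{thm-upper} and Corollary \ref{cor-upper}.
\item If $256\sigma_w\le\mu\le1$, then for SCAD and MCP the function $\Psi$ has at least $e^{N/40}$ local minimizers with error at least $\Lambda$. See Theorem \ref{thm-interior}.
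\item Let $\mu\le c/\log^2(1/\sigma_w)$. All stationary points of \eqref{eq-esti} are accurate for $\nN{\Theta^*}\le\omega\le c\omega_*$. For $\omega\ge4\omega_*$ there are at least $e^{N/40}$ local minimizers with error at least $\Lambda$, for SCAD, MCP and the nuclear norm alike. See Corollary \ref{cor-upper} and Theorem \ref{thm-radius}.
\end{enumerate}
The lower bounds in (b) and (c) are proved for square matrices, isotropic covariates and small fixed isotropic additive noise. They hold at every parameter of rank $r$. By (a) and (b), the admissible concavity without a side constraint is set by the measurement error. With the regularizer held fixed, cleaner covariates can turn one local minimizer into exponentially many.

Several tools come from earlier work. Lemma \ref{lem-dich} refines the basic inequality of \cite{LW15}, and condition (R3) below is related to the quotient property of compressed sensing \cite{Woj}. The lower bounds use a second moment computation in the spirit of work on spherical spin glasses and random polynomial equations \cite{Subag,MS}. It is followed by concentration of measure, as in Frieze's argument \cite{Frieze}. We apply the second moment jointly to a low-rank matrix and a residual direction. This gives the control needed to trap a local minimizer.

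Section \ref{sec-setup} describes the estimator and the regularity conditions. Section \ref{sec-main} proves the deterministic guarantees, and Section \ref{sec-conse} applies them to additive noise and missing data. Section \ref{sec-lower} proves the lower bounds, and Section \ref{sec-con} concludes.

Some notation is used throughout. We put $d=\min\{d_1,d_2\}$, $M=d_1d_2$ and $\tau=\tilde d/N$. Matrices are identified with their vectorizations, and $\ip{\cdot}{\cdot}$ is the Euclidean inner product. The Euclidean norm of a vector is $|\cdot|$. The Frobenius, nuclear and operator norms are $\nF{\cdot}$, $\nN{\cdot}$ and $\nO{\cdot}$. If $\Theta=U\operatorname{diag}(\sigma_j)V^\top$ is a compact singular value decomposition, then $\Pi^\perp_\Theta\Delta=(I-UU^\top)\Delta(I-VV^\top)$. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line.

\section{Problem setup}\label{sec-setup}

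\subsection{The corrected loss and the regularizer}

Up to an additive constant, the corrected losses of \cite{LW12,LiWu} have the form
\begin{equation}\label{eq-loss}
\loss(\Theta)=\tfrac12|\A\Theta-\bar y|^2-\tfrac12\ip{\Theta}{\hat\Sigma\Theta},
\qquad\text{with Hessian}\qquad\hat\Gamma=\A^*\A-\hat\Sigma .
\end{equation}
Here $\A:\R^{d_1\times d_2}\to\R^N$ is the observed design divided by $\sqrt N$, $\bar y=y/\sqrt N$, and $\hat\Sigma$ is a positive definite correction. The regularizer is $\regu(\Theta)=\sum_jp_\lambda(\sigma_j(\Theta))$, and the following assumption is always in force.

\begin{Assumption}\label{as-regu}
On $[0,\infty)$, the function $p_\lambda$ is concave, nondecreasing and continuously differentiable, with $p_\lambda(0)=0$ and $p_\lambda'(0)=\lambda>0$. The function $p_\lambda(t)+\mu t^2/2$ is convex, where $\mu\ge0$.
\end{Assumption}

We call the regularizer \emph{saturating} if $\mu>0$ and $p'_\lambda(t)=0$ for $t\ge2\lambda/\mu$. MCP with parameter $b$ is saturating with $\mu=1/b$. So is SCAD with parameter $a>2$, with $\mu=1/(a-1)$. For the nuclear norm we take $\mu=0$.

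\begin{Lemma}\label{lem-regu}
Let $\Theta=U\operatorname{diag}(\sigma_j)V^\top$ be a compact singular value decomposition. Then
\[
\partial\regu(\Theta)=\{U\operatorname{diag}(p_\lambda'(\sigma_j))V^\top+W:\ W=\Pi_\Theta^\perp W,\ \nO W\le\lambda\}.
\]
For every $\Delta$ and every $G\in\partial\regu(\Theta)$,
\begin{equation}\label{eq-weak}
\regu(\Theta+\Delta)\ge\regu(\Theta)+\ip G\Delta-\tfrac\mu2\nF\Delta^2,
\qquad|\regu(\Theta+\Delta)-\regu(\Theta)|\le\lambda\nN\Delta .
\end{equation}
Given $\Delta$, one can choose $W$ so that $\ip W\Delta=\lambda\nN{\Pi_\Theta^\perp\Delta}$.
\end{Lemma}
\begin{proof}
The function $p_\lambda(|t|)+\mu t^2/2$ is even and convex. By \cite{Lewis}, its sum over the singular values is convex, with subgradients obtained from the scalar ones in the singular bases. This gives the formula for $\partial\regu$ and the first inequality. The second holds because every subgradient has operator norm at most $\lambda$. The last claim is the duality between the operator and nuclear norms.
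\end{proof}

A feasible $\Theta$ is \emph{stationary} for \eqref{eq-esti} if some $G\in\partial\regu(\Theta)$ satisfies $\ip{\nabla\loss(\Theta)+G}{\Theta'-\Theta}\ge0$ for all feasible $\Theta'$. Stationary points and local minimizers \emph{of $\Psi$} refer to the case $\omega=\infty$.

\subsection{Regularity conditions}

\begin{Definition}\label{def-reg}
Let $K\ge1$ and $0<\sigma_w\le1$. The loss \eqref{eq-loss} is $(K,\sigma_w)$-regular if the following hold for all $\Delta\in\R^{d_1\times d_2}$ and $u\in\R^N$:
\begin{enumerate}[\rm(R1)]
\item $K^{-1}\sigma_w^2I\preceq\hat\Sigma\preceq K\sigma_w^2I$;
\item $\ip\Delta{\hat\Gamma\Delta}\ge K^{-1}\nF\Delta^2-K\tau\nN\Delta^2$ and $|\A\Delta|^2\le K(\nF\Delta^2+\tau\nN\Delta^2)$;
\item $\nF{\A^*u}^2\ge M|u|^2/(KN)$.
\end{enumerate}
\end{Definition}

Condition (R2) is the usual pair of restricted convexity and smoothness conditions. The lower bound in (R1) says that measurement error is present in every direction. Condition (R3) is typical of designs with many more unknowns than observations.

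\section{Main results}\label{sec-main}

The results of this section are deterministic, and constants depend only on $K$. We assume that $\loss$ is $(K,\sigma_w)$-regular and that
\begin{equation}\label{eq-standing}
Cr\tilde d\le N\le cM,\qquad\mu\le c,\qquad\lambda\ge2\nO{\nabla\loss(\Theta^*)} .
\end{equation}
The first lemma shows that a stationary point is either close to $\Theta^*$ or very far from it.

\begin{Lemma}\label{lem-dich}
Let $\Delta=\Theta-\Theta^*$. Suppose that $\Psi(\Theta)\le\Psi(\Theta^*)$, or that $\ip{\nabla\loss(\Theta)+G}\Delta\le0$ for some $G\in\partial\regu(\Theta)$. Then one of the following holds:
\begin{align}
&\nF\Delta\le16K\lambda\sqrt r\quad\text{and}\quad\nN\Delta\le C\lambda r;\label{eq-near}\\
&\nF\Delta\ge\Lambda/(24K^2)\quad\text{and}\quad\nN\Theta\ge\omega_*/(36K^3).\label{eq-far}
\end{align}
\end{Lemma}
\begin{proof}
Put $x=\nF\Delta$ and $h=\nN{\Pi^\perp_{\Theta^*}\Delta}$. Then $h\le\nN\Theta$ and $\nN\Delta\le\sqrt{2r}\,x+h$. Lemma \ref{lem-regu} provides $G^*\in\partial\regu(\Theta^*)$ with $\ip{G^*}\Delta\ge\lambda h-\lambda\sqrt r\,x$. Hence
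\[
\ip{\nabla\loss(\Theta^*)+G^*}\Delta\ge\tfrac12\lambda h-2\lambda\sqrt r\,x .
\]
Under the first hypothesis use \eqref{eq-weak}. Under the second use its consequence $\ip{G-G^*}\Delta\ge-\mu x^2$. In both cases
\begin{equation}\label{eq-basic}
\ip\Delta{\hat\Gamma\Delta}-\mu x^2+\tfrac12\lambda h\le4\lambda\sqrt r\,x .
\end{equation}
We bound the quadratic form in two ways: by (R2) and \eqref{eq-standing}, and by $\hat\Gamma\succeq-K\sigma_w^2I$. This gives
\begin{equation}\label{eq-two}
\frac{x^2}{2K}\le2K\tau h^2+4\lambda\sqrt r\,x,
\qquad
\frac{\lambda h}2\le K(\mu+\sigma_w^2)x^2+4\lambda\sqrt r\,x .
\end{equation}
If $x\le16K\lambda\sqrt r$, the second inequality gives $h\le C\lambda r$, and \eqref{eq-near} follows. Otherwise the first gives $h\ge x/(3K\sqrt\tau)\ge16\sqrt r\,x$. The second then gives $\lambda h/4\le K(\mu+\sigma_w^2)x^2$. Therefore
\[
x\ge\frac{\Lambda}{12K^2(\mu+\sigma_w^2)},\qquad h\ge\frac{x}{3K\sqrt\tau}\ge\frac{\omega_*}{36K^3},
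\]
which implies \eqref{eq-far}.
\end{proof}

The second lemma shows that nonnegative curvature along a single ray enforces a side constraint.

\begin{Lemma}\label{lem-auto}
Let $\Theta$ be a stationary point of $\Psi$ such that
\begin{equation}\label{eq-test}
\ip\Theta{\hat\Gamma\Theta}\ge0 .
\end{equation}
Then, with $F=2|\bar y|+2\sqrt K\Lambda$,
\[
\lambda\nN\Theta\le F|\bar y|+K\mu F^2/\sigma_w^2 .
\]
Every local minimizer of $\Psi$ satisfies \eqref{eq-test}.
\end{Lemma}
\begin{proof}
Put $f=\A\Theta$. Stationarity means that
\begin{equation}\label{eq-kkt}
\A^*(f-\bar y)=\hat\Sigma\Theta-G\qquad\text{for some }G\in\partial\regu(\Theta).
\end{equation}
By \eqref{eq-test}, $\ip\Theta{\hat\Sigma\Theta}\le|f|^2$. So (R1) gives $\nF{\hat\Sigma\Theta}^2\le K|f|^2$ and $\nF\Theta^2\le K|f|^2/\sigma_w^2$. Also $\nF G\le\lambda\sqrt d$. Applying (R3) to \eqref{eq-kkt}, we get
\[
|f-\bar y|\le K\sqrt{N/M}\,|f|+\sqrt K\Lambda\le\tfrac12|f|+\sqrt K\Lambda .
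\]
Thus $|f|\le F$. Now take the inner product of \eqref{eq-kkt} with $\Theta$ and use $p'_\lambda(t)\ge\lambda-\mu t$:
\[
\lambda\nN\Theta-\mu\nF\Theta^2\le\ip G\Theta=\ip f{\bar y}-\ip\Theta{\hat\Gamma\Theta}\le F|\bar y| .
\]
This proves the bound. Finally, $t\mapsto\regu(t\Theta)$ is concave on $(0,\infty)$. If \eqref{eq-test} fails, then $t\mapsto\Psi(t\Theta)$ is strictly concave there, so $\Theta$ is not a local minimizer.
\end{proof}

\begin{Theorem}\label{thm-upper}
Let $\loss$ be $(K,\sigma_w)$-regular, and let \eqref{eq-standing} hold.
\begin{enumerate}[\rm(i)]
\item If $\nN{\Theta^*}\le\omega\le c\omega_*$, then every stationary point $\tilde\Theta$ of \eqref{eq-esti} satisfies
\begin{equation}\label{eq-bound}
\nF{\tilde\Theta-\Theta^*}\le16K\lambda\sqrt r .
\end{equation}
\item Put $\ell=\Lambda/|\bar y|$. If $\ell\ge C\sigma_w$ and $\mu\le c\sigma_w\min\{1,\ell\}$, then $\Psi$ has exactly one local minimizer $\tilde\Theta$ on $\R^{d_1\times d_2}$. It satisfies \eqref{eq-bound}, has rank at most $Cr$, and is the only stationary point of $\Psi$ that satisfies \eqref{eq-test}.
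\end{enumerate}
\end{Theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem-dich}, since the constraint excludes \eqref{eq-far}. We prove (ii) in four steps.

\emph{Existence.} Since $\Lambda=\lambda/\sqrt\tau$ and $r\tau$ is small, both \eqref{eq-near} and \eqref{eq-far} fail on the sphere $\nF{\Theta-\Theta^*}=17K\lambda\sqrt r$. Hence $\Psi>\Psi(\Theta^*)$ on this sphere, and $\Psi$ has a local minimizer inside it.

\emph{Accuracy.} Let $\Theta$ be any stationary point of $\Psi$ satisfying \eqref{eq-test}. Put $\ell_1=\min\{1,\ell\}$, so that $\ell_1\ge\sigma_w$ and $F\le C\Lambda/\ell_1$. Since $\lambda\omega_*=\Lambda^2/(\mu+\sigma_w^2)$, Lemma \ref{lem-auto} gives
\[
\frac{\nN\Theta}{\omega_*}\le C(\mu+\sigma_w^2)\Big(\frac1{\ell\ell_1}+\frac{\mu}{\sigma_w^2\ell_1^2}\Big)
\le C\Big(\frac{\sigma_w}\ell+\frac{2\mu}{\sigma_w\ell_1}+\frac{\mu^2}{\sigma_w^2\ell_1^2}\Big).
\]
With suitable constants in (ii), this is less than $1/(36K^3)$. So $\Delta=\Theta-\Theta^*$ satisfies \eqref{eq-near}.

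\emph{Rank.} Take any $j\le1/\tau$ positive singular values of $\Theta$ at which $p_\lambda'\ge3\lambda/4$. Let $X=\sum u_iv_i^\top$ be the sum over their singular vector pairs. Stationarity, (R1), (R2) and \eqref{eq-near} give
\[
\tfrac34\lambda j\le-\ip{\nabla\loss(\Theta^*)+\hat\Gamma\Delta}X
\le\tfrac12\lambda j+|\A\Delta||\A X|+K\nF\Delta\sqrt j\le\tfrac12\lambda j+C\lambda\sqrt{rj}.
\]
Thus $j\le Cr$. By \eqref{eq-standing} we may assume that $\lfloor1/\tau\rfloor$ exceeds this bound, so there are at most $Cr$ such singular values in total. Every other positive singular value exceeds $\lambda$, because $\mu\le1/4$. By the Eckart--Young theorem there are at most $r+\nF\Delta^2/\lambda^2$ of those. Hence $\operatorname{rank}(\Theta)\le Cr$.

\emph{Uniqueness.} Let $X$ be the difference of two stationary points satisfying \eqref{eq-test}. Stationarity and \eqref{eq-weak} give $\ip X{\hat\Gamma X}\le\mu\nF X^2$. Since $X$ has rank at most $Cr$, (R2) and \eqref{eq-standing} force $X=0$. By Lemma \ref{lem-auto}, this applies to all local minimizers.
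\end{proof}

\begin{Remark}
(i) Under part (ii), and for any $\omega$, a local minimizer of \eqref{eq-esti} at which the constraint is inactive must equal $\tilde\Theta$. The test \eqref{eq-test} uses only the data.

(ii) When $\lambda$ is of order $\sigma_\epsilon\sqrt{\tilde d/N}$, where $\sigma_\epsilon$ is the response noise level, \eqref{eq-bound} has the minimax order for clean covariates \cite{CP}. We do not use the refinement stated in \cite[Theorem 1]{LiWu}, in which large singular values contribute a dimension-free term. Its proof keeps the two diagonal blocks of the gradient in the singular bases of $\Theta^*$ and omits the off-diagonal blocks.
\end{Remark}

\section{Consequences for errors-in-variables matrix regression}\label{sec-conse}

Let $y_i=\ip{X_i}{\Theta^*}+\epsilon_i$ for $i=1,\dots,N$, with independent $X_i\sim\mathcal N(0,\Sigma_x)$ and $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$. The eigenvalues of $\Sigma_x$ lie in $[1/K_0,K_0]$, and constants in this section depend only on $K_0$. We observe $(Z_i,y_i)$ and set $(\A\Theta)_i=\ip{Z_i}\Theta/\sqrt N$. As in \cite{LiWu}, there are two models.
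\begin{enumerate}[(a)]
\item \emph{Additive noise.} Here $Z_i=X_i+W_i$ with independent $W_i\sim\mathcal N(0,\Sigma_w)$, and $\hat\Sigma=\Sigma_w$. The eigenvalues of $\Sigma_w/\sigma_w^2$ lie in $[1/K_0,K_0]$ for some $\sigma_w\in(0,1]$.
\item \emph{Missing data.} Entries of $X_i$ are missing independently with probability $\rho\in[\tau,1-1/K_0]$. The matrix $Z_i$ is obtained by filling in zeros and dividing by $1-\rho$. Here $\hat\Sigma=\rho\operatorname{diag}(\A^*\A)$, and we put $\sigma_w^2=\rho$.
\end{enumerate}
In both models $\E\hat\Gamma=\Sigma_x$ and $\E\nabla\loss(\Theta^*)=0$. Define
\[
\sigma_e^2=\sigma_\epsilon^2+\sigma_w^2\nF{\Theta^*}^2,\qquad\sigma_y^2=\sigma_\epsilon^2+\nF{\Theta^*}^2,
\qquad\text{so that}\qquad\sigma_w\sigma_y\le\sigma_e\le\sigma_y .
\]

\begin{Proposition}\label{prop-reg}
Let $Cr\tilde d\le N\le cM$. In either model, with probability at least $1-Ce^{-\tilde d}$, the loss is $(K,\sigma_w)$-regular with $K=K(K_0)$, and
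\[
\nO{\nabla\loss(\Theta^*)}\le C\sigma_e\sqrt\tau,\qquad|\bar y|\le C\sigma_y .
\]
\end{Proposition}
\begin{proof}
Given the missingness pattern, if there is one, each $Z_i$ is Gaussian with covariance of operator norm at most $C$. In particular $Z_i$ is sub-Gaussian. In model (b), Bernstein's inequality for the $M$ diagonal entries gives $\nO{\hat\Sigma-\E\hat\Sigma}\le C\rho\sqrt\tau$. This proves (R1). The bound on $|\bar y|$ is a chi-squared tail bound.

For (R2), put $S=\A^*\A$ and $j=\lfloor c/\tau\rfloor\ge1$. The unit Frobenius norm matrices of rank at most $j$ have a $t$-net of size $(9/t)^{j(d_1+d_2+1)}$ \cite[Lemma 3.1]{CP}. Bernstein's inequality on a net therefore gives $|\ip X{(S-\E S)X'}|\le1/(8K_0)$ for all such $X,X'$, with probability at least $1-2e^{-cN}$. Split the singular values of any $\Delta$ into consecutive groups of size $j$. The Frobenius norms of the resulting pieces sum to at most $\nF\Delta+\nN\Delta/\sqrt j$. Hence
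\[
|\ip\Delta{(S-\E S)\Delta}|\le(\nF\Delta^2+\nN\Delta^2/j)/(4K_0),
\]
and (R2) follows.

For (R3), condition in model (b) on a pattern with at least $(1-\rho)M/2$ observed entries in every sample. This event has probability at least $1-Ne^{-cM}$. For a fixed unit vector $u$, the matrix $\sum_iu_iZ_i$ is Gaussian, and its covariance has operator norm at most $C$ and trace at least $cM$. So its Frobenius norm lies in $[c\sqrt M,C\sqrt M]$ with probability at least $1-2e^{-cM}$. A sufficiently fine net of the unit sphere of $\R^N$ has $C^N$ points. As $N\le cM$, a union bound gives (R3).

Finally, put $e_i=y_i-\ip{Z_i}{\Theta^*}$. Then
\[
\nabla\loss(\Theta^*)=-\frac1N\sum_i(Z_ie_i-\E Z_ie_i)-(\hat\Sigma-\E\hat\Sigma)\Theta^* .
\]
The last term has Frobenius norm at most $C\sigma_e\sqrt\tau$. Given the pattern, $e_i$ is Gaussian. Its conditional variance has mean at most $C\sigma_e^2$ and is bounded by $CB^2$, where $B=\sigma_e$ in (a) and $B=\sigma_y$ in (b). So $\E|u^\top Z_iv\,e_i|^m\le m!\,C^m\sigma_e^2B^{m-2}$ for unit vectors $u,v$ and $m\ge2$. Bernstein's inequality and nets for $u,v$ bound the operator norm of the average by $C(\sigma_e\sqrt\tau+B\tau)$. In both models $B\sqrt\tau\le\sigma_e$.
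\end{proof}

On this event, $\Lambda\ge C\sigma_e$ implies $\ell\ge C\sigma_w$. Theorem \ref{thm-upper} therefore gives the following.

\begin{Corollary}\label{cor-upper}
In either model, let $Cr\tilde d\le N\le cM$, $\lambda\ge C\sigma_e\sqrt{\tilde d/N}$ and $\mu\le c$. With probability at least $1-Ce^{-\tilde d}$:
\begin{enumerate}[\rm(i)]
\item if $\nN{\Theta^*}\le\omega\le c\omega_*$, every stationary point of \eqref{eq-esti} has Frobenius error at most $C\lambda\sqrt r$;
\item if $\mu\le c\sigma_w\min\{1,\Lambda/\sigma_y\}$, then $\Psi$ has exactly one local minimizer, and its Frobenius error is at most $C\lambda\sqrt r$.
\end{enumerate}
\end{Corollary}

\section{Lower bounds}\label{sec-lower}

We now show that the conditions on $\mu$ and $\omega$ are needed. Constants in this section are absolute.

\begin{Assumption}\label{as-iso}
The additive noise model holds with $d_1=d_2=d$, $\Sigma_x=(1-\sigma_w^2)I$ and $\Sigma_w=\sigma_w^2I$. The number $\sigma_w>0$ is fixed and below a sufficiently small absolute constant. As $d\to\infty$, we have $rd/N\to0$ and $N/d^2\to0$. The parameter $\Theta^*$, the noise level $\sigma_\epsilon$, the regularizer and the radius may vary with $d$.
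\end{Assumption}

\subsection{Approximate stationary points}

Rescaling $y$, $\Theta$ and the regularizer together leaves $\mu$ unchanged. So in the proofs we assume $\sigma_e=1$, which gives $\nF{\Theta^*}\le1/\sigma_w$. Put
\[
\bar\Theta=\Theta^*/\nF{\Theta^*},\qquad\bar z=\A\bar\Theta,\qquad\bar e=\bar y-\A\Theta^* .
\]
By the law of large numbers, on an event of probability tending to one, $|\bar z|$ and $|\bar e|$ are $1+o(1)$ and $|\ip{\bar z}{\bar e}|\le2\sigma_w$. We condition on such a pair $(\bar z,\bar e)$. By isotropy we can write
\begin{equation}\label{eq-AG}
\A D=\G(D-\ip{\bar\Theta}D\bar\Theta)+\ip{\bar\Theta}D\bar z,
\end{equation}
where $\G$ has independent $\mathcal N(0,1/N)$ entries and is independent of $(\bar z,\bar e)$. Set
\[
\delta=\sigma_w^{15},\qquad\varepsilon=\delta^3,\qquad\eta=\frac1{60\log(1/\varepsilon)},\qquad k=\Big\lfloor\frac{(1-\eta)N}{2d}\Big\rfloor .
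\]
Then $r/k\to0$, $k/d\to0$, and $\Lambda^2/4\le k\lambda^2\le\Lambda^2/2$ for large $d$. Matrices of rank $k$ have slightly fewer than $N$ degrees of freedom. For a unit vector $n\in\R^N$, let $P_n=I-nn^\top$.

\begin{Proposition}\label{prop-plant}
Let Assumption \ref{as-iso} hold. Let $n_0\in\operatorname{span}(\bar z,\bar e)$ and $\zeta,R>0$ be chosen independently of $\G$, with $|n_0|\le1/10$ and $(|\bar e|+\zeta)/R\le1/10$. With probability tending to one, there are at least $e^{N/40}$ pairs $(E,n)$ with the following properties.

Each $E$ has $k$ nonzero singular values, all equal to $k^{-1/2}$, and $\ip E{\Theta^*}=0$. Different pairs have $|\ip E{E'}|<1/2$. Each $n$ is a unit vector whose projection onto $\operatorname{span}(\bar z,\bar e)$ is $n_0$. For every $D$ with $\ip DE=0$, writing $x=\nF D$ and $h=\nN{\Pi_E^\perp D}/\sqrt k$,
\begin{align}
|\A E-(\bar e+\zeta n)/R|&\le\delta,\label{eq-Pa}\\
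|\ip n{\A D}-\ip{n_0}{\bar z}\ip{\bar\Theta}D|&\le\delta x+3h,\label{eq-Pb}\\
|P_n\A D|&\ge\eta x/4-3h.\label{eq-Pc}
\end{align}
\end{Proposition}
\begin{proof}
Let $\pi$ be the law of the following random index $\alpha=(U,V,n)$, whose three components are independent. The matrices $U$ and $V$ are uniform orthonormal $k$-frames, orthogonal to the column space and the row space of $\Theta^*$ respectively. The vector is $n=n_0+(1-|n_0|^2)^{1/2}\tilde n$, with $\tilde n$ uniform on the unit sphere of $\{\bar z,\bar e\}^\perp$. Put
\[
E=UV^\top/\sqrt k,\qquad f=(\bar e+\zeta n)/R,\qquad Y=\G^*n .
\]
The length $\varphi=|f|\le1/10$ does not depend on $\alpha$.

\emph{Step 1: one index.} Let $F_\alpha$ be the event that
\[
|\G E-f|\le\varepsilon,\qquad\nF{U^\top Y(I-VV^\top)}\le\varepsilon,\qquad\nF{(I-UU^\top)YV}\le\varepsilon .
\]
It concerns three independent Gaussian vectors, of dimensions $N$, $m_1$ and $m_1$, where $m_1=k(d-k)$. Let $v(m)$ be $(N/2\pi)^{m/2}$ times the volume of a ball of radius $\varepsilon$ in $\R^m$. The probability $p_0=\Pb(F_\alpha)$ does not depend on $\alpha$, and bounding the densities from below gives
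\begin{equation}\label{eq-first}
p_0\ge v(N)v(m_1)^2\exp(-N\varphi^2/2-\varepsilon N).
\end{equation}

Let $H_\alpha$ be the event that the following four statements hold:
\begin{itemize}
\item the traceless part of $U^\top YV$ has Frobenius norm at most $\varepsilon$;
\item $|\ip Y{\bar\Theta}|\le\varepsilon$;
\item $\nO{\Pi_E^\perp Y}\le3/\sqrt k$;
\item $|P_n\A D|\ge\eta x/3-3h$ whenever $\ip DE=0$.
\end{itemize}
The events $F_\alpha$ and $H_\alpha$ depend on orthogonal sets of linear functionals of $\G$, so they are independent. The first three statements have probability tending to one, because $k^2/N\to0$ and $\nO{\Pi_E^\perp Y}\le(2+o_{\Pb}(1))\sqrt{d/N}$.

For the fourth we use Gordon's min--max inequality \cite{Gordon,TOH}. For a standard Gaussian matrix $B$, independent standard Gaussian vectors $g,g'$ of the matching dimensions, and a continuous function $\psi$, it gives
\[
\Pb\Big(\min_{|u|=1}\{|Bu|+\psi(u)\}<t\Big)\le2\,\Pb\Big(\min_{|u|=1}\{|g|+\ip{g'}u+\psi(u)\}\le t\Big).
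\]
The kernel of $\Pi_E^\perp$ has dimension at most $(1-\eta)N$, and $kd/N\le1/2$. Hence, with probability tending to one, $|\ip{g'}D|/\sqrt N\le(1-\eta/2)x+2h$ for all $D$. Taking $\psi=2\sqrt N h$, we find that
\[
|P_n\G D|\ge(\eta/2-o(1))x-2h\qquad\text{for all }D,
\]
with probability tending to one. By \eqref{eq-AG} and rotation invariance, the process $|P_n\A D|$ has the same law as $|P_n\G JD|$, where $J$ multiplies the $\bar\Theta$-coordinate by $|P_n\bar z|/|P_n\G\bar\Theta|$. This factor lies in $[0.9,1.1]$ with probability tending to one. Then $J$ multiplies $x$ by at least $0.9$ and increases $h$ by at most $\sqrt{r/k}\,x=o(x)$. So $\Pb(H_\alpha)\to1$, uniformly in $\alpha$.

On $F_\alpha\cap H_\alpha$, the bounds \eqref{eq-Pa}--\eqref{eq-Pc} hold with $4\varepsilon$ in place of $\delta$ and $\eta/3$ in place of $\eta/4$.

\emph{Step 2: two indices.} For indices $\alpha,\alpha'$, put
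\[
Q_1=U^\top U',\qquad Q_2=V^\top V',\qquad t=\frac{\nF{Q_1}^2+\nF{Q_2}^2}{2k}\in[0,1].
\]
Then $|\ip E{E'}|=|\ip{Q_1}{Q_2}|/k\le t$. Let $U_0$ and $V_0$ be orthonormal frames with $d-2k$ columns, orthogonal to $(U,U')$ and $(V,V')$ respectively. The three pairs
\[
(\G E,\ \G E'),\qquad(U^\top YV_0,\ U'^\top Y'V_0),\qquad(U_0^\top YV,\ U_0^\top Y'V')
\]
are independent, since they involve the restrictions of $\G$ to three orthogonal subspaces. On $F_\alpha\cap F_{\alpha'}$, each of the six components lies in a prescribed ball of radius $\varepsilon$.

The first pair has correlation at most $t$ in absolute value. Bounding its density on the two balls, its probability is at most
\[
v(N)^2(1-t^2)^{-N/2}\exp\{-N\varphi^2(1-t)+\varepsilon N\}.
\]
It is also at most $v(N)$. Put $\chi=\ip n{n'}$ and $m_2=k(d-2k)$. Bounding densities by their maxima, the other two pairs have probabilities at most
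\[
v(m_2)^2\det(I-\chi^2Q_i^\top Q_i)^{-d/2},\qquad i=1,2 .
\]

Let $\beta=|n_0|^2\le1/100$ and $\xi=\ip{\tilde n}{\tilde n'}$. Then $\chi=\beta+(1-\beta)\xi$, so $\chi^2\le\beta+(1-\beta)\xi^2$. For $s\in[0,1]$ this gives
\[
1-\chi^2s\ge(1-\beta s)(1-\xi^2)\ge e^{-2\beta s}(1-\xi^2).
\]
So the product of the two determinant factors is at most $e^{\beta Nt}(1-\xi^2)^{-kd}$. The density of $\xi$ is at most $\sqrt N(1-\xi^2)^{(N-5)/2}$, and $kd\le(N-5)/2$. Hence $\E(1-\xi^2)^{-kd}\le2\sqrt N$.

By Stirling's formula, $v(N)=(e\varepsilon^2)^{N/2}e^{o(N)}$ and $v(m_2)=v(m_1)e^{o(N)}$. Averaging over $n,n'$ and using \eqref{eq-first}, we obtain
\begin{equation}\label{eq-pair}
\E_{n,n'}\frac{\Pb(F_\alpha\cap F_{\alpha'})}{p_0^2}\le e^{3\varepsilon N+o(N)}\,e^{0.02Nt}\min\{(1-t^2)^{-N/2},\varepsilon^{-N}\}.
\end{equation}

\emph{Step 3: averaging over the frames.} The matrices $Q_1,Q_2$ are independent $k\times k$ corners of Haar orthogonal matrices of size $d'=d-r$. On $\{\nO Q\le1\}$, each has density \cite[Chapter 7]{Eaton}
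\[
\pi^{-k^2/2}\prod_{j=1}^k\frac{\Gamma((d'-j+1)/2)}{\Gamma((d'-k-j+1)/2)}\ \det(I-Q^\top Q)^{(d'-2k-1)/2}.
\]
The constant is at most $(d/2\pi)^{k^2/2}$. The support lies in a Frobenius ball of radius $\sqrt k$, of volume at most $(2\pi e/k)^{k^2/2}$. By the arithmetic--geometric mean inequality, $\prod_i\det(I-Q_i^\top Q_i)\le(1-t)^{2k}$. As $k/d\to0$, it follows that
\begin{equation}\label{eq-tail}
\Pb(t\ge s)\le(ed/k)^{k^2}(1-s)^{k(d'-2k-1)}\le e^{o(N)}(1-s)^{(1-2\eta)N/2}.
\end{equation}

The combined exponent of \eqref{eq-pair} and \eqref{eq-tail} at $t=s$ is $3\varepsilon N+o(N)+N\phi(s)/2$, where
\[
\phi(s)=0.04s+(1-2\eta)\log(1-s)+\min\{-\log(1-s^2),\,2\log(1/\varepsilon)\}.
\]
We claim that $\phi(s)\le-s/2$ on $[0,1)$. If $1-s\ge\varepsilon^3$, convexity gives $-\log(1-s)\le4s\log(1/\varepsilon)$, and so
\[
\phi(s)\le0.04s-\log(1+s)-2\eta\log(1-s)\le(0.04-\log2+8/60)s\le-s/2 .
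\]
If $1-s<\varepsilon^3$, then $\phi(s)\le0.04-(1-6\eta)\log(1/\varepsilon)\le-1/2$. This proves the claim.

Let $\mathcal V$ be the $\pi$-measure of the indices for which $F_\alpha\cap H_\alpha$ occurs. Let $\mathcal W$ be the $\pi\otimes\pi$-measure of the pairs of such indices with $t\ge1/2$. Summing \eqref{eq-pair} against \eqref{eq-tail} over a sufficiently fine fixed partition of $[0,1]$, we get for large $d$
\[
\E\mathcal V=(1-o(1))p_0,\qquad\E\mathcal V^2\le p_0^2e^{4\varepsilon N},\qquad\E\mathcal W\le p_0^2e^{4\varepsilon N-N/8}.
\]

\emph{Step 4: concentration.} By the Paley--Zygmund and Markov inequalities, the set $\mathcal S$ of operators $\G$ for which
\[
\mathcal V\ge p_0/4\qquad\text{and}\qquad\mathcal W\le p_0^2e^{-N/16}
\]
has probability at least $e^{-5\varepsilon N}$ for large $d$. Fix $\G\in\mathcal S$, and draw $\lceil e^{N/40}\rceil$ independent indices from $\pi$ restricted to the successful ones. Any two have $t\ge1/2$ with probability at most $16e^{-N/16}$. By a union bound, some draw has $t<1/2$ for all pairs.

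Gaussian concentration \cite{Maurey} states that, for the Frobenius distance,
\[
\Pb(\G\in\mathcal S)\,\Pb(\operatorname{dist}(\G,\mathcal S)\ge u)\le e^{-Nu^2/4}.
\]
So, with probability tending to one, $\G$ is within $5\sqrt\varepsilon$ of a member of $\mathcal S$. Use the indices of that member. By \eqref{eq-AG}, the corresponding operators $\A$ differ by at most $5\sqrt\varepsilon$ in operator norm. Since $4\varepsilon+5\sqrt\varepsilon\le\delta\le\eta/12$, the bounds from Step 1 imply \eqref{eq-Pa}--\eqref{eq-Pc}.
\end{proof}

\subsection{Spurious local minimizers}

We turn each pair $(E,n)$ into a local minimizer near $\Theta^*+RE$, where the residual is approximately $\zeta n$. Define
\[
\Phi(\Delta)=\tfrac12|\A\Delta-\bar e|^2-\tfrac12\sigma_w^2\nF\Delta^2-\sigma_w^2\ip{\Theta^*}\Delta+\regu(\Delta).
\]
By \eqref{eq-weak}, uniformly in $\Delta$,
\begin{equation}\label{eq-Phi}
\big|\Psi(\Theta^*+\Delta)+\tfrac12\sigma_w^2\nF{\Theta^*}^2-\Phi(\Delta)\big|\le\lambda\nN{\Theta^*}\le\frac\Lambda{\sigma_w}\sqrt{\frac{rd}N}=o(\Lambda).
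\end{equation}
We also use the following consequence of \eqref{eq-Pc}:
\begin{equation}\label{eq-Pc2}
|P_n\A D|^2\ge\eta^2x^2/16-\tfrac32\eta xh .
\end{equation}

\begin{Theorem}\label{thm-interior}
Let Assumption \ref{as-iso} hold. Suppose that the regularizer is saturating and that
\[
256\,\sigma_w\le\mu\le1,\qquad\sigma_e\le\Lambda\le\sigma_e/\sigma_w^2 .
\]
Then, with probability tending to one, $\Psi$ has at least $e^{N/40}$ local minimizers $\tilde\Theta$ with
\[
\nF{\tilde\Theta-\Theta^*}\ge\frac{\Lambda}{8\sqrt{\mu\sigma_w}}\ge\Lambda .
\]
\end{Theorem}
\begin{proof}
\emph{Parameters.} Choose $n_0\in\operatorname{span}(\bar z,\bar e)$ with $\ip{n_0}{\bar z}=0$, $|n_0|=1/10$ and $\gamma:=\ip{n_0}{\bar e}>0$. Then $1/20\le\gamma\le1/5$. The plateau value $p_\infty=p_\lambda(2\lambda/\mu)$ lies in $[\lambda^2/(2\mu),2\lambda^2/\mu]$. Hence $T=kp_\infty$ satisfies
\[
1/8\le\Lambda^2/(8\mu)\le T\le\sigma_w^{-5}.
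\]
Define $\zeta>0$ and $R$ by $\zeta^3(\zeta+\gamma)=\sigma_w^2T^2/4$ and $R=T/(2\zeta)$. Then
\begin{equation}\label{eq-param}
\sigma_w^2R^2=\zeta(\zeta+\gamma),\qquad\tfrac18\sigma_w^{2/3}\le\zeta\le\sigma_wR,\qquad\frac T{2\sigma_w}\le R^2\le\sigma_w^{-12}.
\end{equation}
For small $\sigma_w$, Proposition \ref{prop-plant} therefore applies. Fix one of its pairs $(E,n)$, and consider the cylinder
\[
\mathcal C=\Big\{\Delta=(1+s)RE+D:\ \ip DE=0,\ \ |s|\le\frac\zeta{2(\zeta+\gamma)},\ \ x=\nF D\le\zeta\Big\}.
\]
We show that $\Phi$ is larger on the boundary of $\mathcal C$ than at its centre $RE$.

\emph{The regularizer.} The nonzero singular values of $RE$ equal $\vartheta=R/\sqrt k$. By \eqref{eq-param} and $\mu\ge256\sigma_w$,
\[
\vartheta^2\ge\frac{\lambda^2}{4\mu\sigma_w}\ge\Big(\frac{8\lambda}\mu\Big)^2 .
\]
Let $\tilde p(t)=p_\infty\{1-(1-2t/\vartheta)_+^2\}$. Concavity of $p_\lambda$ gives
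\[
\tilde p(t)\le p_\infty\min\{1,4t/\vartheta\}\le p_\infty\min\{1,\mu t/(2\lambda)\}\le p_\lambda(t).
\]
The function $\tilde p$ satisfies Assumption \ref{as-regu} with slope $4p_\infty/\vartheta$ and concavity $8p_\infty/\vartheta^2$. It is constant beyond $\vartheta/2$, and $|s|\le1/2$. Applying Lemma \ref{lem-regu} to $\tilde p$ at $(1+s)RE$, we obtain
\begin{equation}\label{eq-pen}
\regu(\Delta)\ge T+\frac{4T}Rh-\frac{4T}{R^2}x^2\ge\regu(RE)+8\zeta h-8\sigma_wx^2 .
\end{equation}

\emph{The loss.} By \eqref{eq-Pa}, the residual $\A\Delta-\bar e$ is within $2R\delta$ of $\zeta n+s(\bar e+\zeta n)+\A D$. Put $m=\zeta+s(\zeta+\gamma)\in[\zeta/2,3\zeta/2]$. By \eqref{eq-Pb} and $\ip{n_0}{\bar z}=0$,
\begin{equation}\label{eq-along}
\tfrac12\ip n{\A\Delta-\bar e}^2\ge\tfrac12m^2-\tfrac92\zeta h-5\delta R^2 .
\end{equation}
The identity in \eqref{eq-param} cancels the term linear in $s$:
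\begin{equation}\label{eq-radial}
\tfrac12m^2-\tfrac12\sigma_w^2R^2(1+s)^2=\tfrac12\zeta^2-\tfrac12\sigma_w^2R^2+\tfrac12\gamma(\zeta+\gamma)s^2 .
\end{equation}
For the component orthogonal to $n$, use $|u+v|^2\ge\theta|u|^2-2\theta|v|^2$, which holds for $0\le\theta\le1/2$. Take $\theta=\gamma^2/12$ and $u=P_n\A D$, so that $|v|^2\le3s^2+8R^2\delta^2$. With \eqref{eq-Pc2} and $x\le\zeta$, this gives
\begin{equation}\label{eq-across}
\tfrac12|P_n(\A\Delta-\bar e)|^2\ge c\eta^2x^2-\zeta h-\tfrac14\gamma^2s^2-\delta R^2 .
\end{equation}
Moreover $\sigma_w^2|\ip{\Theta^*}\Delta|\le\sigma_wx$, and $|\A(RE)-\bar e|\le\zeta+R\delta$.

\emph{The barrier.} Add \eqref{eq-pen}--\eqref{eq-across}. The total coefficient of $h$ is positive, so
\[
\Phi(\Delta)-\Phi(RE)\ge\tfrac14\gamma(\zeta+\gamma)s^2+(c\eta^2-9\sigma_w)x^2-\sigma_wx-C\delta R^2 .
\]
Recall that $\eta$ is of order $1/\log(1/\sigma_w)$, and note that $\delta R^2\le\sigma_w^3$. For small $\sigma_w$ we therefore have
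\[
\Phi(\Delta)-\Phi(RE)\ge\tfrac14\gamma(\zeta+\gamma)s^2+c\eta^2x^2-C\sigma_w^2/\eta^2 .
\]
On the boundary of $\mathcal C$, one of the first two terms is at least $c\eta^2\sigma_w^{4/3}$, by \eqref{eq-param}. For small $\sigma_w$, the right side then exceeds a positive number independent of $d$.

Since $\Lambda\le\sigma_w^{-2}$, the error in \eqref{eq-Phi} tends to zero. So the minimum of $\Psi$ over the compact set $\Theta^*+\mathcal C$ is attained in its interior, at a local minimizer of $\Psi$. Its distance from $\Theta^*$ is at least $R/2\ge\Lambda/(8\sqrt{\mu\sigma_w})$. Every element of $\mathcal C$ makes an angle of at most $2\sigma_w$ with $E$, so different pairs give disjoint cylinders.
\end{proof}

The same proposition shows that the radius in Corollary \ref{cor-upper}(i) has the right order.

\begin{Theorem}\label{thm-radius}
Let Assumption \ref{as-iso} hold. Suppose that the regularizer is the nuclear norm, or is saturating with $\mu\le c/\log^2(1/\sigma_w)$. Let $\Lambda\ge\sigma_e$ and $4\omega_*\le\omega<\infty$. Then, with probability tending to one, \eqref{eq-esti} has at least $e^{N/40}$ local minimizers $\tilde\Theta$ with
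\[
\nF{\tilde\Theta-\Theta^*}\ge\frac{\Lambda}{\mu+\sigma_w^2}\ge\Lambda .
\]
\end{Theorem}
\begin{proof}
We have $\nN{\Theta^*}\le\sqrt r/\sigma_w=o(\omega)$. Put $R=(\omega-\nN{\Theta^*})/\sqrt k$ and $\vartheta=R/\sqrt k$. For large $d$ and small $\sigma_w$,
\[
\vartheta\ge\frac{4\lambda}{\mu+\sigma_w^2},\qquad R\ge\frac{2\Lambda}{\mu+\sigma_w^2}\ge100 .
\]
If $\mu\le\sigma_w^2$, then $\vartheta\ge2\lambda/\sigma_w^2$. Otherwise $\vartheta\ge2\lambda/\mu$ and $p'_\lambda(\vartheta)=0$. In both cases $p_\lambda'(\vartheta)/\vartheta\le\sigma_w^2/2$.

Let $\zeta=20\sigma_w$. Choose $n_0\in\operatorname{span}(\bar z,\bar e)$ with
\[
\ip{n_0}{\bar e}=0,\qquad\zeta\ip{n_0}{\bar z}=\sigma_w^2\nF{\Theta^*}.
\]
Then $\ip{n_0}{\bar z}\le1/20$, so $|n_0|\le1/10$ and Proposition \ref{prop-plant} applies. Fix one of its pairs, and let
\[
\mathcal C=\big\{\Delta=R\{(1+s)E+D\}:\ \ip DE=0,\ \ |s|\le\sigma_w^2/24,\ \ x=\nF D\le\sigma_w^2/6\big\}.
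\]
The centre $\Theta^*+RE$ is feasible. The subgradient inequality for the nuclear norm gives $\nN\Delta\ge R\sqrt k(1+s+h)$. So feasibility of $\Theta^*+\Delta$ implies $s+h\le o(1)$, and therefore
\begin{equation}\label{eq-feas}
-s\ge\tfrac12(|s|+h)-o(1).
\end{equation}

By \eqref{eq-Pa}, $\A\Delta-\bar e=\zeta n+Rv$, where $v$ is within $2\delta$ of $s(\bar e+\zeta n)/R+\A D$. By \eqref{eq-Pb}, the choice of $n_0$, and \eqref{eq-Pc2},
\[
\frac\zeta R\ip nv-\frac{\sigma_w^2}R\ip{\Theta^*}D\ge\frac{\zeta^2}{R^2}s-\frac{3\zeta}Rh-C\delta,
\qquad
\frac12|v|^2\ge\frac{\eta^2x^2}{64}-xh-s^2-\delta .
\]
Lemma \ref{lem-regu} at $RE$ gives
\[
\frac{\regu(\Delta)-\regu(RE)}{R^2}\ge\frac{p_\lambda'(\vartheta)}\vartheta s+\frac{\lambda\sqrt k}Rh-\frac\mu2(s^2+x^2).
\]
Here $\lambda\sqrt k\ge1/2\ge3\zeta$. Put $\kappa=\sigma_w^2-p'_\lambda(\vartheta)/\vartheta-\zeta^2/R^2$, which lies in $[\sigma_w^2/3,\sigma_w^2]$. By the assumptions, $\mu+\sigma_w^2\le\eta^2/64$. Combining these bounds with \eqref{eq-feas}, every feasible point of $\Theta^*+\mathcal C$ satisfies
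\begin{align*}
\frac{\Phi(\Delta)-\Phi(RE)}{R^2}&\ge-\kappa s-2s^2+\frac{\eta^2x^2}{128}-xh-C\delta\\
&\ge\frac{\sigma_w^2|s|}{12}+\frac{\eta^2x^2}{128}-C\delta-o(1).
\end{align*}
On the boundary of $\mathcal C$ this is at least $c\eta^2\sigma_w^4$, while the error in \eqref{eq-Phi} is $o(R^2)$. So the minimum of $\Psi$ over the feasible part of $\Theta^*+\mathcal C$ is attained in the interior of the cylinder. That point is a local minimizer of \eqref{eq-esti}, at distance at least $R/2$ from $\Theta^*$. As before, the cylinders are disjoint.
\end{proof}

Since $\sigma_w\sigma_y\le\sigma_e\le\sigma_y$, Corollary \ref{cor-upper} and Theorem \ref{thm-interior} combine as follows.

\begin{Corollary}\label{cor-sharp}
Let Assumption \ref{as-iso} hold. Use SCAD or MCP with $\lambda=A\sigma_y\sqrt{d/N}$, where $C\le A\le1/\sigma_w$. With probability tending to one:
\begin{enumerate}[\rm(i)]
\item if $\mu\le c\sigma_w$, then $\Psi$ has exactly one local minimizer, and its Frobenius error is at most $CA\sigma_y\sqrt{rd/N}=o(\sigma_y)$;
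\item if $256\sigma_w\le\mu\le1$, then $\Psi$ has at least $e^{N/40}$ local minimizers with Frobenius error at least $A\sigma_y$. Each of them is a worse estimate than the zero matrix.
\end{enumerate}
\end{Corollary}

\begin{Remark}
(i) In Corollary \ref{cor-sharp} the restricted curvature of the loss is of order one. The condition of \cite{LW15,LiWu}, that $\mu$ be smaller than this curvature, therefore does not exclude spurious local minimizers once the constraint is removed.

(ii) The admissible radius in \cite{LiWu} can be multiplied by a factor of order $\log\tilde d/(\mu+\sigma_w^2)$ while keeping the bound $C\lambda\sqrt r$ for all stationary points. In the setting of Theorem \ref{thm-radius}, no further gain beyond a constant factor is possible. If Corollary \ref{cor-upper}(ii) also applies, all the local minimizers of Theorem \ref{thm-radius} lie on the boundary $\nN\Theta=\omega$. In that regime it is the constraint that creates them.
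\end{Remark}

\section{Conclusion}\label{sec-con}

For well-conditioned Gaussian covariates with additive noise or missing entries, and $r\tilde d\ll N\ll d_1d_2$, the side constraint is unnecessary for local minimizers when the concavity of the regularizer is small relative to the measurement error. In the square isotropic model with small additive noise, and with $\lambda$ a large constant times $\sigma_y\sqrt{d/N}$, the change from one local minimizer to exponentially many occurs at $\mu$ of order $\sigma_w$. In that model, for $\mu\le c/\log^2(1/\sigma_w)$, the guarantee for all stationary points extends to radii of order $\lambda N/\{(\mu+\sigma_w^2)d\}$ and no further.

Some questions remain open. We have not proved lower bounds for missing data. At high signal-to-noise ratio one may take $\Lambda$ much smaller than $\sigma_y$, and our two conditions on $\mu$ then differ by the factor $\Lambda/\sigma_y$. Finally, our results describe which local minimizers exist; they do not say which of them a given algorithm reaches.

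\begin{thebibliography}{99}
\small

\bibitem{BRT} A. Belloni, M. Rosenbaum and A. B. Tsybakov. Linear and conic programming estimators in high dimensional errors-in-variables models. \emph{J. R. Stat. Soc. Ser. B}, 79:939--956, 2017.

\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57:2342--2359, 2011.

\bibitem{DZ} A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.}, 45:2400--2426, 2017.

\bibitem{Eaton} M. L. Eaton. \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989.

\bibitem{FL} J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96:1348--1360, 2001.

\bibitem{Frieze} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81:171--175, 1990.

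\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{GHG} H. Gui, J. Han and Q. Gu. Towards faster rates and oracle property for low-rank matrix estimation. In \emph{International Conference on Machine Learning}, 2016.

\bibitem{Lewis} A. S. Lewis. The convex analysis of unitarily invariant matrix functions. \emph{J. Convex Anal.}, 2:173--183, 1995.

\bibitem{LiWu0} X. Li and D. Wu. Low-rank matrix estimation via nonconvex spectral regularized methods in errors-in-variables matrix regression. arXiv:2403.02696, 2024.

\bibitem{LiWu} X. Li and D. Wu. Low-rank matrix recovery via nonconvex optimization methods with application to errors-in-variables matrix regression. arXiv:2412.16263, 2024.

\bibitem{LW12} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40:1637--1664, 2012.

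\bibitem{LW15} P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem{Maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1:188--197, 1991.

\bibitem{MZ} A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

\bibitem{MS} A. Montanari and E. Subag. Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions. Preprint, 2023.

\bibitem{Subag} E. Subag. The complexity of spherical $p$-spin models---a second moment approach. \emph{Ann. Probab.}, 45:3385--3450, 2017.

\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In \emph{Conference on Learning Theory}, 2015.

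\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10:1--13, 2010.

\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38:894--942, 2010.

\bibitem{ZZ} C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27:576--593, 2012.

\end{thebibliography}

\end{document}
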